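\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem*{cor}{Corollary}
\newtheorem*{prop}{Proposition}
\newtheorem*{examp}{Example}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{\textbf{On semiparametric estimation of the sample selection model without exclusion restrictions:\\ optimal rates and the benefit of endogeneity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without an exclusion restriction, the slopes of the semiparametric sample selection model can be identified at infinity even though their information bound is zero. This paper determines how accurately they can be estimated. The minimax rate is derived for a given selection equation, and exogenous selection is shown to be least favorable. The best rate at each individual data generating process in a smooth, light-tailed class is then found up to logarithmic factors. A single confidence interval, which has no bandwidth and is valid for every disturbance distribution, attains all these rates up to logarithmic factors. In the normal model with correlation $\rho$ and index variance $\sigma^2$, the optimal exponent is $\sigma^2/(2\sigma^2+1-\rho^2)$, so stronger selection bias permits faster estimation. Conditions are also given under which the existing intercept estimators keep their limit distributions when no regressor is excluded.
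\end{abstract}

\section{Introduction}

The sample selection model of Heckman (1979) is usually estimated under one of two assumptions. Either the disturbances are jointly normal, or some regressor shifts selection and is excluded from the outcome equation. Both can be hard to defend. Chamberlain (1986) showed that neither is needed for identification when the selection index has unbounded support, and that the information bound can nevertheless be zero. His result rules out regular $\sqrt n$-consistent estimation. It does not say which rate is attainable, and to my knowledge this question has remained open.

Later work on identification at infinity has concentrated on the intercept. The estimators of Heckman (1990), Andrews and Schafgans (1998), Goh (2018), and Pan (2023) all start from $\sqrt n$-consistent slopes. They therefore presuppose what Chamberlain's theorem denies when no regressor is excluded. Pan (2023) treats infinity as a boundary point of the index and asks how large a neighborhood of that point should be used, given that the relevant tails are unknown. For the slopes there is a prior question, namely whether a neighborhood of that point is the right part of the sample at all.

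This paper shows that in general it is not. A wrong slope is revealed wherever a marginal increase in the index brings few new individuals into the sample \emph{at a given value of the outcome disturbance}. Under endogenous selection, this region can hold polynomially more observations than the region used by identification at infinity.

There are three main results. First, for a given selection equation I obtain the minimax rate for the slope, with no logarithmic gap. The lower bound arises at exogenous selection.

Second, I characterize the best rate at each individual data generating process (DGP) in a smooth, light-tailed class. The benchmark is the shortest interval that could be tailored to that DGP while remaining valid in the semiparametric model. One interval matches all these benchmarks up to powers of $\log n$. If the disturbances happen to be standard normal with correlation $\rho$ and the index is $N(0,\sigma^2)$, the optimal rate is
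\begin{equation}
n^{-\sigma^2/(2\sigma^2+1-\rho^2)+o(1)}. \label{headline}
\end{equation}
For $\sigma^2=1$ the exponent rises from $1/3$ at $\rho=0$ toward $1/2$ as $|\rho|\to1$. Inference that relies only on the regression function cannot improve on $1/3$. In another example, the minimax rate is slower than every power of $n$ while the proposed interval shrinks polynomially.

Third, I apply these rates to the intercept. In the normal model with $\rho\ne0$, the slope is estimated fast enough that Heckman's intercept estimator, at its optimal bandwidth, behaves as if an exclusion restriction were available.

Section 2 sets out the model and the earlier literature. Section 3 constructs the interval and gives the minimax rate, and Section 4 gives the rate at an individual DGP. Section 5 treats the intercept and Section 6 concludes. Proofs are collected in the Appendix.

\section{The model and existing estimators}

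\subsection{The model}

Partition the regressors as $X_i=(X_{1i},X_{2i}')'\in\mathbb R^d$, and normalize the first selection coefficient to one. The model is
\begin{equation}
\begin{aligned}
D_i&=1\{W_i>\varepsilon_i\},\qquad W_i=X_{1i}+X_{2i}'\beta_0,\\
Y_i^*&=\mu_0+\gamma_0W_i+X_{2i}'\alpha_0+U_i,\\
Y_i&=Y_i^*D_i .
\end{aligned}\label{model}
\end{equation}
The outcome slopes on $X_{1i}$ and $X_{2i}$ are $\gamma_0$ and $\alpha_0+\gamma_0\beta_0$. They are unrestricted. Excluding $X_{1i}$ would amount to knowing that $\gamma_0=0$.

\bigskip
\noindent\textbf{Assumption 1.} The vectors $(X_i,U_i,\varepsilon_i)$, $i\le n$, are i.i.d., $(U_i,\varepsilon_i)$ is independent of $X_i$, and $EU_i=0$. Only $(Y_i,D_i,X_i)$ is observed.
\bigskip

Let $\mathcal P$ denote the set of all DGPs satisfying Assumption 1.

\subsection{Identification at infinity}

The regression function of the selected sample is
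\begin{equation}
E[Y_i\mid X_i,D_i=1]=\mu_0+\gamma_0W_i+X_{2i}'\alpha_0+E[U_i\mid\varepsilon_i<w]\big|_{w=W_i}. \label{reg}
\end{equation}
Under standard conditions, $\beta_0$ is $\sqrt n$-estimable from the selection equation (Klein and Spady, 1993). So is $\alpha_0$, by the usual two-step methods (e.g., Newey, 2009), once $\gamma_0W_i$ is absorbed into the unknown correction term. The difficulty lies in the scalar $\gamma_0$, which (\ref{reg}) identifies only because the correction term vanishes as $w\to\infty$.

I take preliminary estimators $\hat\beta$ and $\hat\alpha$ as given. For a chosen radius $\delta_n\ge0$, put
\[
\mathcal F_n=\{\|\hat\beta-\beta_0\|\le\delta_n,\ \|\hat\alpha-\alpha_0\|\le\delta_n\},\qquad \eta=\delta_n\max_{i\le n}\|X_{2i}\| .
\]

\noindent\textbf{Assumption 2.} $\Pr(\mathcal F_n)\to1$ and $\delta_n=O(n^{-1/2}\log n)$.
\bigskip

Any $\sqrt n$-consistent estimators satisfy Assumption 2 with $\delta_n=\sqrt{\log n/n}$, and they may be computed from the same sample. If $d=1$, or if $\beta_0$ and $\alpha_0$ are known, one can take $\delta_n=\eta=0$.

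\subsection{Other existing approaches}

The closest work is Honor\'e and Hu (2020), who tighten the bounds of Lee (2009) using the structure of (\ref{model}). They show that the identified set of the slopes is a line segment and characterize it sharply. The restriction behind that characterization, monotonicity of the residual subdensity in the index, is the one used here. It is also familiar as a testable implication of instrument validity (Heckman and Vytlacil, 2005; Kitagawa, 2015). The present paper determines how much statistical information this restriction carries.

Other papers recover the slopes by adding assumptions. Chen and Zhou (2010) impose joint symmetry. D'Haultf\oe uille and Maurel (2013) and D'Haultf\oe uille, Maurel, and Zhang (2018) assume that selection ceases to depend on the regressors at extreme outcomes. Pan and Zhang (2024) and Kim and Lee (2025) require a nonlinear selection equation. Song (2026) gives minimax slope rates within the parametric normal model, and Ma et al.\ (2024) study normal regression with contaminated missingness. The dependence of rates on relative tails, and the resulting difficulty of uniform inference, are discussed by Khan and Tamer (2010) and Khan and Nekipelov (2024).

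Two methodological ideas are borrowed. Scanning standardized inequalities over all locations and scales follows D\"umbgen and Spokoiny (2001), Armstrong (2014), and Chetverikov (2019). Armstrong also obtains tail-dependent rates for bounds in a selection model. Judging an interval at each parameter point against the best uniformly valid interval for that point follows Cai, Low, and Xia (2013).

\section{Estimation by monotonicity}

For every interval $A$,
\[
\Pr(D_i=1,\ Y_i-X_{2i}'\alpha_0-\gamma_0W_i\in A\mid X_i)=\Pr(\mu_0+U_i\in A,\ \varepsilon_i<w)\big|_{w=W_i},
\]
which is nondecreasing in $W_i$. To see when a wrong slope violates this, suppose for the moment that $(U_i,\varepsilon_i)$ has a smooth positive density $p$, and define
\begin{equation}
f(u,w)=\int_{-\infty}^wp(u,e)\,de,\qquad \lambda=\partial_w\log f,\qquad s=-\partial_u\log f. \label{defs}
\end{equation}
I call $\lambda(u,w)$ the entry rate. It is the proportional increase in selected individuals with disturbance $u$ per unit of the index. The function $s$ is the location score in the selected sample. At the slope $\gamma_0+b$, the residual net of $\mu_0$ has subdensity $f(v+bw,w)$ given $W_i=w$, and
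\begin{equation}
\frac{d}{dw}\log f(v+bw,w)=(\lambda-bs)(v+bw,w). \label{key}
\end{equation}
Monotonicity thus fails exactly where $\lambda<bs$. This region is unknown, so the procedure searches for it in both coordinates.

\subsection{The confidence interval}

Let $\hat W_i=X_{1i}+X_{2i}'\hat\beta$ and $\hat V_i(c)=Y_i-X_{2i}'\hat\alpha-c\hat W_i$. For a compact interval $I$ and a closed, possibly unbounded interval $A$, put
\[
N_I=\sum_{i=1}^n1\{\hat W_i\in I\},\qquad
\hat p_I(c,A)=\frac1{N_I}\sum_{i=1}^nD_i1\{\hat W_i\in I,\ \hat V_i(c)\in A\}.
\]
Let $A_c$ be $A$ extended by $2(1+|c|)\eta$ at each end, and let $\kappa_n=\{(8d+36)\log(2n+1)\}^{1/2}$. A value $c$ is \emph{rejected} if there are $I,J,A$ with $N_I,N_J\ge1$ and $\max I+2\eta\le\min J$ such that
\begin{equation}
\sqrt{\hat p_I(c,A)}-\sqrt{\hat p_J(c,A_c)}>\kappa_n\big(N_I^{-1/2}+N_J^{-1/2}\big). \label{test}
\end{equation}
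The confidence interval $\hat C$ is the convex hull of the values that are not rejected. The estimator $\hat\gamma$ is its midpoint, or zero if $\hat C$ is empty or unbounded. The remaining slopes are estimated by $\hat\alpha+\hat\gamma\hat\beta$.

\begin{theorem}\label{T1}
For every DGP in $\mathcal P$ and every $n$, $\Pr(\gamma_0\in\hat C)\ge\Pr(\mathcal F_n)-n^{-3}$.
\end{theorem}

No smoothness, support, or tail condition is involved. In particular, Theorem \ref{T1} holds when $\gamma_0$ is only partially identified.

\subsection{The minimax rate}

Fix the distribution of $X_i$, the coefficients $\beta_0$ and $\alpha_0$, and the distribution function $F_\varepsilon$ of $\varepsilon_i$. Let $\mathcal P_0$ consist of all DGPs in $\mathcal P$ with these features that satisfy $E|U_i|\le2$ and $|\gamma_0|\le1$. The dependence between the disturbances is arbitrary.

\bigskip
\noindent\textbf{Assumption 3.} (i) $F_\varepsilon$ is continuously differentiable, $0<F_\varepsilon<1$, and $\lambda_0=F_\varepsilon'/F_\varepsilon$ is nonincreasing. (ii) $\Sigma(w)=E[(W_i-w)_+^2]$ is positive and finite for all $w$. There are $c_0>0$ and $0<a(w)=O(w)$ such that, for all large $w$ and $j\in\{1,3\}$,
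\[
a(w)^2\Pr\big(ja(w)\le W_i-w\le(j+1)a(w)\big)\ge c_0\Sigma(w).
\]

Part (i) says that $F_\varepsilon$ is log-concave. Part (ii) holds for a normal index with $a(w)=1/w$, for a logistic index with $a(w)=1$, and for a regularly varying upper tail of exponent greater than two with $a(w)=w$.

The function $\lambda_0^2\Sigma$ decreases strictly and continuously from $\infty$ to $0$. For $m>0$ one can therefore define $\bar w_m$ and $\bar r_m$ by
\begin{equation}
m\,\lambda_0(\bar w_m)^2\,\Sigma(\bar w_m)=1,\qquad \bar r_m=\lambda_0(\bar w_m). \label{rbar}
\end{equation}

\begin{theorem}\label{T2}
Suppose Assumption 3 holds.

(i) For all large $n$, every estimator $T_n$ satisfies $\sup_{\mathcal P_0}\Pr(|T_n-\gamma_0|\ge\bar r_n/2)\ge1/4$.

(ii) There is an estimator, depending on the fixed features of $\mathcal P_0$, whose error is $O_p(\bar r_n)$ uniformly over $\mathcal P_0$.

(iii) If $m_n\to\infty$, $m_n\le n/\log n$, and $\eta=O_p(m_n^{-1/2})$, then for some constant $C$,
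\[
\sup_{\mathcal P_0}\Pr\Big(\mathcal F_n\cap\big\{\hat C\not\subset[\gamma_0-C\bar r_{m_n},\gamma_0+C\bar r_{m_n}]\big\}\Big)\to0 .
\]
\end{theorem}

Thus $\bar r_n$ is the minimax rate. Since $\sqrt m\,\bar r_m=\Sigma(\bar w_m)^{-1/2}$ increases with $m$, we have $\bar r_{m_n}\le\sqrt{n/m_n}\,\bar r_n$. When $X_{2i}$ is bounded and $\delta_n=\sqrt{\log n/n}$, the interval $\hat C$ therefore loses at most a factor $\sqrt{\log n}$ without knowing either tail.

For $\varepsilon_i\sim N(0,1)$ and $W_i\sim N(0,\sigma^2)$, we have $\Sigma(w)\asymp w^{-3}e^{-w^2/(2\sigma^2)}$, so
\begin{equation}
\bar r_n\asymp\big\{(\log n)^{3/2}/n\big\}^{\sigma^2/(2\sigma^2+1)}. \label{rbarnormal}
\end{equation}
If $\lambda_0(w)\asymp w^{-k-1}$ and $W_i$ has a Pareto upper tail of exponent $j>2$, then $\bar r_n\asymp n^{-(k+1)/(2k+j)}$.

The lower bound perturbs a DGP in which $U_i$ and $\varepsilon_i$ are independent, and it leaves both marginal distributions unchanged. Exogenous selection is therefore least favorable in terms of rate.

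\section{The optimal rate at a given DGP}

In view of (\ref{key}), the observations that can expose a small positive or negative slope error are those with a small entry rate and a score of the same sign. Define
\begin{equation}
M_\pm(t)=\Pr\big(D_i=1,\ \lambda(U_i,W_i)\le t,\ \pm s(U_i,W_i)>0\big),\qquad
r_n^\pm=\inf\{t>0:nt^2M_\pm(t)\ge1\}, \label{rn}
\end{equation}
and $r_n=\max(r_n^+,r_n^-)$. Write $\langle x\rangle=2+\|x\|$.

\bigskip
\noindent\textbf{Assumption 4.} For some $K\ge1$ the following hold. (i) $(U_i,\varepsilon_i)$ has a positive, twice continuously differentiable density with $p(u,e)\le K\exp(-\langle u,e\rangle^{1/K})$. The first and second partial derivatives of $\log p$ are at most $\langle u,e\rangle^K$ in absolute value. (ii) $\lambda+|s|+|\partial_us|\ge\langle u,w\rangle^{-K}$ everywhere. (iii) $E\exp(\|X_i\|^{1/K})<\infty$, and $W_i$ has a positive, continuously differentiable density with $|f_W'|+\min(F_W,1-F_W)\le\langle w\rangle^Kf_W$.
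\bigskip

The constant $K$ need not be known. Part (ii) excludes flat stretches of the residual density where the entry rate is small. Part (iii) allows normal, logistic, and finite normal mixture indices.

\begin{examp}
Assumptions 4.(i) and 4.(ii) hold in each of the following cases.

(a) $(U_i,\varepsilon_i)$ is a finite mixture of nondegenerate bivariate normals, and the first two derivatives of the density $f_U$ of $U_i$ have no common zero.

(b) $\varepsilon_i=\varrho U_i+\tau Z_i$, where $\tau>0$ and $Z_i\sim N(0,1)$ is independent of $U_i$, and $f_U=e^{-\psi}$ with $\psi''$ positive, continuous, and polynomially bounded.
\end{examp}

Below, $P^n$ is the law of the observed sample under a DGP $P$, and $\TV$ is total variation distance.

\begin{theorem}\label{T3}
Let $P$ satisfy Assumptions 1, 2, and 4. There is $k<\infty$ such that the following hold with $\ell_n=(\log n)^k$.

(i) With probability tending to one, $\gamma_0\in\hat C\subset[\gamma_0-\ell_nr_n^-,\ \gamma_0+\ell_nr_n^+]$.

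(ii) For each sign, there are DGPs $Q_n^\pm\in\mathcal P$ with slope $\gamma_0\pm b_n^\pm$, where $b_n^\pm\ge r_n^\pm/\ell_n$ for large $n$, such that $\TV(P^n,(Q_n^\pm)^n)\to0$. They share $\beta_0$, $\alpha_0$, and the distribution of $X_i$ with $P$, and their disturbances are finite normal mixtures.
\end{theorem}

Consider any interval with asymptotic level $95\%$, say, uniformly over disturbance distributions, or even only over finite normal mixtures. It may use $\beta_0$ and $\alpha_0$ and may be designed with $P$ in mind. By (ii), under $P$ it contains each of $\gamma_0+b_n^+$ and $\gamma_0-b_n^-$ with limiting probability at least $0.95$. Each endpoint of $\hat C$ is thus optimal at $P$ up to logarithmic factors.

The theorem also gives the local minimax rate of estimation. By (ii), no estimator has error $o_p(r_n/\ell_n)$ under $P$, $Q_n^+$, and $Q_n^-$ simultaneously. Conversely, take any sequence in $\mathcal P$ with the same $\beta_0$ and $\alpha_0$ whose sample laws are contiguous to $P^n$. Along it, with probability tending to one, $\hat C$ covers the slope by Theorem \ref{T1} and has length at most $2\ell_nr_n$ by (i). The error of $\hat\gamma$ is then at most $\ell_nr_n$.

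\subsection{The effect of endogeneity}

\begin{cor}
In case (b) of the Example, if $W_i\sim N(0,\sigma^2)$, then $r_n=n^{-\sigma^2/(2\sigma^2+\tau^2)+o(1)}$.
\end{cor}

The exponent depends on the variance of $\varepsilon_i$ \emph{given} $U_i$, whereas $\bar r_n$ depends on the marginal tail of $\varepsilon_i$. By the normal model I mean the case $U_i\sim N(0,1)$, $\varrho=\rho$, and $\tau^2=1-\rho^2$. There the Corollary gives (\ref{headline}), which is polynomially smaller than (\ref{rbarnormal}) whenever $\rho\ne0$.

The contrast is larger when $U_i$ is logistic and $\varrho\ne0$. Then $\lambda_0(w)\asymp e^{-w/|\varrho|}$ and $\bar w_n\asymp\sqrt{\log n}$, so $\bar r_n$ decays more slowly than any power of $n$. The interval $\hat C$ still shrinks at the polynomial rate of the Corollary.

The next result shows that the gain cannot be obtained from (\ref{reg}) alone.

\begin{prop}
Let $P$ be the normal model and let $b>0$. Let $\tilde P_n$ be the law of the data after $b(W_i-\bar w_n)_+$ is added to every selected outcome. Then $\TV(P^n,\tilde P_n^n)\le b/(2\tau\bar r_n)$. Moreover, $\tilde P_n$ has the same law of $(D_i,X_i)$ and the same regression function as the member of $\mathcal P$ with slope $\gamma_0+b$, intercept $\mu_0-b\bar w_n$, and outcome disturbance
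\[
U_i+b\,1\{\varepsilon_i<\bar w_n\}\{\bar w_n-\varepsilon_i-1/\lambda_0(\varepsilon_i)\}.
\]
\end{prop}

If $b=o(\bar r_n)$, the distance tends to zero, and so does the mean square of the term added to $U_i$. Hence an interval whose validity rests only on (\ref{reg}) and second moments cannot have length $o_p(\bar r_n)$ in the normal model, whatever the value of $\rho$.

\section{Estimation of the intercept}

The estimators of Heckman (1990), Andrews and Schafgans (1998), and Pan (2023) have the form
\[
\hat\mu(c)=\sum_{i=1}^n\omega_{ni}\hat V_i(c),\qquad \sum_{i=1}^n|\omega_{ni}|=O_p(1),
\]
where, for a given bandwidth, the weights do not depend on $c$. The weight condition is immediate for weighted averages. It holds for local linear weights when the normalized design matrix has a nonsingular limit. If $\hat\beta$ and $\hat\alpha$ are $\sqrt n$-consistent, then $\hat\mu(\gamma_0)$ is the estimator with $\sqrt n$-consistent slopes that those papers analyze. Without an exclusion restriction it is infeasible.

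\begin{theorem}\label{T4}
Under Assumptions 1, 2, and 4, $\hat\mu(\hat\gamma)-\hat\mu(\gamma_0)=O_p(r_n(\log n)^k)$ for some $k$. In the setting of the Corollary, if $h_n=O(n^{-\tau^2/(2\sigma^2+\tau^2)-\epsilon})$ for some $\epsilon>0$, then
\[
\sqrt{nh_n}\,\{\hat\mu(\hat\gamma)-\hat\mu(\gamma_0)\}\overset{p}{\to}0 .
\]
\end{theorem}

Here $h_n$ is the fraction of the sample that receives weight. Under the stated condition, every limit theorem for $\hat\mu(\gamma_0)$ at the scale $\sqrt{nh_n}$ carries over to $\hat\mu(\hat\gamma)$. Pan's (2023) bandwidth orders $n^{-1/3}$ and $n^{-1/5}$ qualify when $\sigma^2>\tau^2$ and $\sigma^2>2\tau^2$, respectively.

In the normal model with $\rho\ne0$, Heckman's estimator has bias of order $h_n^{\sigma^2+o(1)}$. Its squared bias and variance balance at $h_n=n^{-1/(2\sigma^2+1)+o(1)}$. This bandwidth always qualifies, because $\tau^2<1$.

\section{Conclusion}

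This paper has found the optimal rates for the slope of the sample selection model when neither an exclusion restriction nor a disturbance distribution is imposed. The worst case is governed by the marginal tails of the index and the selection disturbance. At an individual DGP the rate is governed by the entry rate conditional on the outcome disturbance, and endogeneity can make it much faster. One interval adapts to both situations.

The results have three limitations. Theorem \ref{T3} leaves a logarithmic gap. It also requires light tails, which Theorems \ref{T1} and \ref{T2} do not. Finally, $\kappa_n$ comes from a union bound and will be very conservative at common sample sizes, so applied use would call for a sharper calibration.

\section{Appendix}

Throughout, $C$ is a constant that may change from line to line and does not depend on $n$. The abbreviation w.p.a.1 means with probability approaching one. The squared Hellinger distance is $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\TV(P^n,Q^n)\le\sqrt{n\,\mathsf h^2(P,Q)}$.

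Let $\nu$ be the law of $(U_i,\varepsilon_i)$, and let $\nu_I$ be their empirical law over $\{i:\hat W_i\in I\}$. Put $H(B,w)=\nu(B\times(-\infty,w))$.

Replacing $(Y_i,\hat\alpha)$ by $(-Y_i,-\hat\alpha)$ changes the signs of $\mu_0,\gamma_0,\alpha_0$, and $U_i$, reflects $\hat C$, and exchanges $M_+$ and $M_-$. It therefore suffices to treat slopes $\gamma_0+b$ with $b>0$.

\subsection{Proofs of the Example, Corollary, and Proposition}

\begin{proof}[Proof of the Example]
In both cases $p$ is a finite sum of integrable log-concave functions whose logarithms have polynomially bounded first and second derivatives. This gives Assumption 4.(i). Moreover, $f=\sum_jf_j$ with
\[
f_j=e^{-\psi_j(u)}\Phi(z_j),\qquad z_j=(w-c_j-\varrho_ju)/\tau_j,
\]
where each $\psi_j$ is convex and $e^{-\psi_j}$ is integrable. With $\lambda_j=\phi(z_j)/\{\tau_j\Phi(z_j)\}$,
\[
\lambda=\sum_j\frac{f_j}f\lambda_j,\qquad s=\sum_j\frac{f_j}f(\psi_j'+\varrho_j\lambda_j).
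\]
For $|u|$ above some $u_0$, all the $\psi_j'$ have the sign of $u$ and are bounded away from zero. Hence $|s|+\lambda\max_j|\varrho_j|$ is bounded away from zero there.

On $|u|\le u_0$, the pair $(s,\partial_us)$ converges uniformly to $(-(\log f_U)',-(\log f_U)'')$ as $w\to\infty$, and the limit never equals $(0,0)$. So $|s|+|\partial_us|$ is bounded away from zero for $w$ above some $w_0$. On the remaining set, $|u|\le u_0$ and $w\le w_0$, each $\lambda_j$ is bounded away from zero because $\phi/\Phi$ is decreasing. This proves Assumption 4.(ii).
\end{proof}

\begin{proof}[Proof of the Corollary]
By symmetry let $\varrho\ge0$. Here $s=\psi'(u)+\varrho\lambda$, and $\lambda\le t$ if and only if $(w-\varrho u)/\tau\ge z_t$, where $z_t^2=(2+o(1))\log(1/t)$ as $t\to0$. On this set the selection probability is at least $1/2$. For any fixed $c$,
\[
\Pr(W_i\ge\tau z_t+c)=t^{\tau^2/\sigma^2+o(1)}.
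\]
Let $u^*$ minimize $\psi$. Restricting $U_i-u^*$ to $[1,2]$ or to $[-2,-1]$ gives $M_\pm(t)\ge t^{\tau^2/\sigma^2+o(1)}$. Conversely, $s>0$ and $\lambda\le t$ imply $\psi'(U_i)\ge-\varrho t$. For small $t$ this forces $U_i\ge u^*-1$, and hence $W_i\ge\tau z_t+\varrho(u^*-1)$. Thus $M_+(t)\le t^{\tau^2/\sigma^2+o(1)}$, and the claim follows from (\ref{rn}).
\end{proof}

\begin{proof}[Proof of the Proposition]
Given $\varepsilon_i$, the variable $U_i$ is normal with variance $\tau^2$. Shifting it by $x$ costs at most $x^2/(4\tau^2)$ in squared Hellinger distance. Hence
\[
n\,\mathsf h^2(P,\tilde P_n)\le nb^2\Sigma(\bar w_n)/(4\tau^2)=b^2/(4\tau^2\bar r_n^2).
\]
The term added to $U_i$ has integral $b(\bar w_n-w)_+F_\varepsilon(w)$ over $\{\varepsilon_i<w\}$, because
\[
\frac d{de}\{(\bar w_n-e)F_\varepsilon(e)\}=\{\bar w_n-e-1/\lambda_0(e)\}F_\varepsilon'(e).
\]
In particular it has mean zero. The regression function changes by $b(w-\bar w_n)+b(\bar w_n-w)_+=b(w-\bar w_n)_+$, as required.
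\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Suppose that $\mathcal F_n$ and the event $\mathcal E_n$ of Lemma \ref{L1} hold. By Lemma \ref{L2}.(a), the left side of (\ref{test}) at $c=\gamma_0$ is at most $\sqrt{\nu_I(R)}-\sqrt{\nu_J(R)}$ for some rectangle $R$. Comparing both terms with $\sqrt{\nu(R)}$ shows that this is at most the right side of (\ref{test}). Hence $\gamma_0$ is not rejected. \qed

\subsection{Proof of Theorem \ref{T2}}

\noindent\textbf{First step: the lower bound.} Let $q$ be the standard logistic density. It has $|q'|\le q$ and first absolute moment $2\log2<2$. Let $P$ have $\mu_0=\gamma_0=0$, with $U_i\sim q$ independent of $\varepsilon_i$. Put $b=\bar r_n$ and $\bar w=\bar w_n$. Let $Q$ have slope $b$, intercept $-b\bar w$, and disturbance density
\[
\tilde p(v,e)=\begin{cases}\partial_e\{q(v+b(e-\bar w))F_\varepsilon(e)\},&e\le\bar w,\\ q(v)F_\varepsilon'(e),&e>\bar w.\end{cases}
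\]
This is nonnegative because $\lambda_0(e)\ge b$ for $e\le\bar w$. Integrating over $v$ gives $F_\varepsilon'(e)$, and integrating over $e$ gives $q(v)$. Thus $Q\in\mathcal P_0$ for large $n$.

Given $X_i$ with $W_i=w$, the subdensity of $Y_i-X_{2i}'\alpha_0$ on $\{D_i=1\}$ is $q(u)F_\varepsilon(w)$ under $P$ and $q(u-b(w-\bar w)_+)F_\varepsilon(w)$ under $Q$. Since $\int\{(\sqrt q)'\}^2\le1/4$,
\[
\mathsf h^2(P,Q)\le b^2\Sigma(\bar w)/4=1/(4n).
\]
So $\TV(P^n,Q^n)\le1/2$. It follows that $P^n(|T_n|\ge b/2)+Q^n(|T_n-b|\ge b/2)\ge1/2$, which proves (i).

\medskip
\noindent\textbf{Second step: a violation at every wrong slope.} Let $m\to\infty$ with $m\le n$, and write $w=\bar w_m$, $r=\bar r_m$, and $a=a(w)$. Since $\lambda_0$ is monotone and integrable at $+\infty$, we have $w\lambda_0(w)\to0$, and hence $ar\to0$. Let $\pi_0$ be the smaller of the two probabilities in Assumption 3.(ii). Then $\pi_0\to0$ and
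\begin{equation}
\pi_0\ge c_0/(ma^2r^2). \label{pi0}
\end{equation}
Therefore $n\pi_0\to\infty$ and $ma^2r^2\to\infty$. Take
\begin{equation}
I=[w+3a/4,\,w+9a/4],\qquad J=[w+11a/4,\,w+17a/4]. \label{IJ}
\end{equation}
If $\mathcal F_n$ holds and $\eta\le a/4$, then $N_I$ and $N_J$ dominate the numbers of $W_i$ in $[w+a,w+2a]$ and $[w+3a,w+4a]$. By Chebyshev's inequality, both numbers exceed $n\pi_0/2$ w.p.a.1.

For large $m$, Markov's inequality gives $H([-8,8],w)\ge1/2$ throughout $\mathcal P_0$. Given $b>0$, put $x=ba/4$ and cover $[-8,8]$ by at most $16/x+1$ intervals of the form $[u,u+x)$. One of them has $H([u,u+x),w)\ge\min(x,1)/34$. Apply Lemma \ref{L2}.(b) with $B=[u,\infty)$. If $\eta\le a/4$ and $\zeta\le ba/4$, then $B'\subset[u+x,\infty)$. Since $F_\varepsilon(w+5a)-F_\varepsilon(w)\le5ar$,
\begin{equation}
H(B,\min I-\eta)-H(B',\max J+\eta)\ge\min(ba/4,1)/34-5ar. \label{gap}
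\end{equation}

\medskip
\noindent\textbf{Third step: the upper bounds.} For (iii), take $m=m_n$. Then $\eta=o_p(ar)$ and $r\to0$. So w.p.a.1, $\eta\le a/4$ and $\zeta\le ba/4$ for all $b\ge r$. By (\ref{pi0}), the threshold in (\ref{power}) is at most $C\kappa_n\sqrt{m_n/n}\,ar\le Car$. For probabilities $y\ge z$ we have $\sqrt y-\sqrt z\ge(y-z)/2$. Because $ar\to0$, (\ref{gap}) shows that (\ref{power}) holds for all $b\ge C_1r$ when $C_1$ is a large enough constant. Apart from $\mathcal E_n$ and $\mathcal F_n$, the events used depend only on the regressors. The conclusion is therefore uniform over $\mathcal P_0$.

For (ii), use the true $\beta_0$ and $\alpha_0$, so that $\eta=0$, and take $m=n$. With $I$ and $J$ from (\ref{IJ}), let $\tilde\gamma$ minimize
\[
T(c)=\sup_A\{\hat p_I(c,A)-\hat p_J(c,A)\},
\]
a function with finitely many values. Let $\Delta_n=\sup_R|\nu_I(R)-\nu(R)|+\sup_R|\nu_J(R)-\nu(R)|$, where $R$ ranges over rectangles. For an i.i.d.\ sample of size $N$, the expected supremum deviation over a fixed Vapnik--Chervonenkis class is at most $C/\sqrt N$ for every $\nu$ (Boucheron, Bousquet, and Lugosi, 2005, Section 3). Conditioning on the regressors and using (\ref{pi0}) gives $\Delta_n=O_p(ar)$ uniformly. By Lemma \ref{L2}, (\ref{gap}), and symmetry,
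\[
T(\gamma_0)\le\Delta_n,\qquad T(\gamma_0+b)\ge\min(|b|a/4,1)/34-5ar-\Delta_n .
\]
Thus $\min(|\tilde\gamma-\gamma_0|a/4,1)=O_p(ar)$. Since $ar\to0$, this gives $\tilde\gamma-\gamma_0=O_p(r)$ uniformly. \qed

\subsection{Proof of Theorem \ref{T3}}

Let $L$ and $\Lambda$ be the powers of $\log n$ in Lemma \ref{L3}, and let $n$ be large. By Lemma \ref{L4}, $r_n^+\ge n^{-1/2}$ and $r_n^+$ is smaller than any fixed negative power of $\Lambda$. The first two steps prove (i), and the last two prove (ii).

\medskip
\noindent\textbf{First step: locating an informative square.} Put $t=2r_n^+$, so that
\[
M_+(t)=\iint1\{\lambda\le t,\ s>0\}f(u,w)f_W(w)\,du\,dw\ge\frac1{nt^2}.
\]
The part of the integral outside $[-L,L]^2$ is at most $n^{-3}$. Hence there is $(u_0,w_0)\in[-L,L]^2$ at which $\lambda\le t$, $s>0$, and
\begin{equation}
f_0\,f_W(w_0)\ge\frac1{8L^2nt^2},\qquad f_0=f(u_0,w_0). \label{mass}
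\end{equation}
Let $S$ be the square with this center and half-side $1/(4\Lambda)$. On $S$, each of $f$, $\lambda$, and $f_W$ is within a factor of two of its central value. In particular $\lambda\le2t\le1/(2\Lambda)$, so $|s|+|\partial_us|\ge1/(2\Lambda)$ on $S$.

There is $u_1$ with $|u_1-u_0|\le1/(8\Lambda)$ and $s(u_1,w_0)\ge1/(32\Lambda^2)$. This is clear if $s(u_0,w_0)\ge1/(4\Lambda)$. Otherwise, move from $u_0$ in the direction in which $s(\cdot,w_0)$ increases. As long as $0<s<1/(4\Lambda)$, the derivative in that direction exceeds $1/(4\Lambda)$, because it is continuous and cannot change sign. So $s$ reaches $1/(32\Lambda^2)$ within the stated distance.

Let $S'\subset S$ be the square with center $(u_1,w_0)$ and half-side $\Lambda^{-4}$. On $S'$ we have $s\ge1/(32\Lambda^2)-2\Lambda^{-3}\ge\Lambda^{-3}$.

\medskip
\noindent\textbf{Second step: rejecting all $b\ge\Lambda^{21}t$.} Suppose first that $b\le1$. Put $a=\Lambda^{-4}/4$, $x=\Lambda^{-12}$, and
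\[
B=[u_1,u_1+a],\qquad I=[w_0+x,w_0+4x],\qquad J=I+a .
\]
W.p.a.1, $\mathcal E_n\cap\mathcal F_n$ holds and $\eta\le\delta_nL\le\Lambda^2t$. Then $\eta\le x$ and $\zeta\le bx$, so the interval $B'$ of Lemma \ref{L2} is contained in
\[
B''=[u_1+ba-4bx,\ u_1+a+ba+4bx].
\]
Also $\min I-\eta\ge w_0$ and $\max J+\eta\le w_0+2a$. The interval $B''$ has length at most $2a$, and all points in the next display lie in $S'$. Using $\partial_uf=-sf$ and $\partial_wf=\lambda f$,
\begin{align*}
H(B,w_0)-H(B'',w_0+2a)
&=\int_B\{f(u,w_0)-f(u+ba,w_0)\}\,du\\
&\quad-\int_{B''\setminus(B+ba)}f(u,w_0)\,du-\int_{w_0}^{w_0+2a}\!\!\int_{B''}\lambda f\,du\,dw\\
&\ge f_0\big(\tfrac12ba^2\Lambda^{-3}-16bx-16a^2t\big)\ \ge\ \Lambda^{-12}bf_0 .
\end{align*}
Since $H(B,w_0)\le2af_0\le f_0$, the left side of (\ref{power}) is at least
\[
\tfrac12\Lambda^{-12}b\sqrt{f_0}\ge\tfrac12\Lambda^9t\sqrt{f_0}.
\]

The counts $N_I$ and $N_J$ dominate the numbers of $W_i$ in the middle thirds of $I$ and $J$. By (\ref{mass}), these binomial variables have means at least
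\[
\tfrac12nxf_W(w_0)\ge\frac1{16\Lambda^{14}t^2f_0},
\]
which diverges because $f$ is bounded. W.p.a.1 they exceed half their means, and then the right side of (\ref{power}) is at most $23\Lambda^8t\sqrt{f_0}$. So all $b\in[\Lambda^{21}t,1]$ are rejected simultaneously.

For $b>1$, let $c_1=H([0,1/4),0)>0$ and fix $w\ge0$ with $1-F_\varepsilon(w)\le c_1/2$. Use (\ref{IJ}) with $a=1$, and take $B=[0,\infty)$. W.p.a.1, $\eta\le1/4$ and $\zeta\le b/4$ for all $b>1$, so $B'\subset[1/4,\infty)$. The left side of (\ref{power}) is then at least $c_1/4$, while the right side is $O_p(\kappa_n/\sqrt n)$. Together with Theorem \ref{T1} and symmetry, this proves (i).

\medskip
\noindent\textbf{Third step: constructing the alternative.} Now put $t=r_n^+/2$, so that $nt^2M_+(t)<1$, and let $b=t/\Lambda^4$. Under $P$, the residual
\[
Y_i-\mu_0-X_{2i}'\alpha_0-(\gamma_0+b)W_i
\]
has subdensity $g_0(v,w)=f(v+bw,w)$ on $\{D_i=1\}$, given $X_i$ with $W_i=w$. I modify $g_0$ to make it monotone in $w$. For $w\ge0$ the modification preserves total mass, since even a small change in the selection probability is detectable when that probability is close to one.

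In what follows, $s$ and $\lambda$ are evaluated at $(v+be,e)$, and $s_\pm=\max(\pm s,0)$. Define
\[
\xi(v,e)=(bs-\lambda)_+,\qquad
\vartheta(e)=\frac{\int g_0\,\xi\,dv}{\int g_0\,s_-\,dv},\qquad
\Delta(v,e)=g_0\,(\xi-\vartheta s_-).
\]
We have $\xi\le bs_+$ and $\int g_0s\,dv=-\int\partial_uf\,du=0$. Therefore
\begin{equation}
0\le\vartheta\le b,\qquad\int\Delta\,dv=0,\qquad|\Delta|\le bg_0|s|. \label{Delta}
\end{equation}
Set
\[
g(v,w)=\begin{cases}g_0(v,w)+\int_0^w\Delta(v,e)\,de,&0\le w\le L,\\[2pt] g_0(v,w)\exp\big\{-\int_w^0\xi(v,e)\,de\big\},&-L\le w\le0.\end{cases}
\]
For $w<0$, (\ref{key}) gives $\partial_w\log g=(\lambda-bs)_+\ge0$. For $w>0$, it gives $\partial_wg=g_0\{(\lambda-bs)_+-\vartheta s_-\}$. This is nonnegative where $s\ge0$, and equals $g_0\{\lambda+(b-\vartheta)s_-\}\ge0$ where $s<0$. So $g$ is positive and nondecreasing in $w$. By (\ref{Delta}), $\int g(v,w)\,dv=F_\varepsilon(w)$ for $0\le w\le L$.

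Define a density for a pair $(\tilde U,\tilde\varepsilon)$ as follows. It equals $\partial_eg(v,e)$ for $|e|<L$ and $g(v,-L)$ for $-L-1<e<-L$. The remaining mass $1-F_\varepsilon(L)$ is spread uniformly on $(0,1)\times(L,L+1)$. Then $\tilde U$ has subdensity $g(\cdot,w)$ on $\{\tilde\varepsilon<w\}$ for every $|w|\le L$. Let $Q$ be the law generated by (\ref{model}) with slope $\gamma_0+b$ and these disturbances, drawn independently of $X_i$.

\medskip
\noindent\textbf{Fourth step: bounding the distance.} Let $\pi(e)=\int f(u,e)1\{\lambda(u,e)\le t,\ s(u,e)>0\}\,du$. Then $\pi\le1$ and $\int\pi f_W=M_+(t)$. Let $\mathsf h^2(w)$ be the squared Hellinger distance between the conditional laws of $(Y_i,D_i)$ under $P$ and $Q$, given $X_i$ with $W_i=w$.

For $|v|\le2L$ and $-L\le e\le e'\le L$, Lemma \ref{L3} gives
\begin{equation}
\xi\le b\Lambda\,1\{\lambda\le t,\ s>0\},\qquad g_0(v,e)\le2g_0(v,e'). \label{box}
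\end{equation}
The first inequality uses $b\Lambda\le t$. The second uses $\partial_e\log g_0\ge-b\Lambda$ and $b\Lambda L\to0$. For $|e|\le L$, Lemma \ref{L3} also gives $\int_{|v|>2L}g_0(1+|s|)\,dv\le n^{-3}$.

Consider $0\le e\le w\le L$. The denominator of $\vartheta(e)$ is $\int(\partial_uf)_+\,du\ge f(0,e)\ge f(0,0)$. Hence $\vartheta(e)\le Cb\{\Lambda\pi(e)+n^{-3}\}$. Since $\xi s_-=0$,
\[
\int_{|v|\le2L}\frac{\Delta^2}{g_0}(v,e)\,dv\le b^2\Lambda^2\pi(e)+\vartheta(e)^2\Lambda^2\le Cb^2\Lambda^4\{\pi(e)+n^{-3}\}.
\]
The selection probabilities under $P$ and $Q$ agree at $w$. By the Cauchy--Schwarz inequality in $e$, (\ref{Delta}), and (\ref{box}),
\[
\mathsf h^2(w)\le\int_{|v|\le2L}\frac{(g-g_0)^2}{g_0}\,dv+\int_{|v|>2L}|g-g_0|\,dv\le Cb^2\Lambda^5\int_0^w\pi(e)\,de+Cn^{-3}.
\]

Consider next $-L\le w\le0$. Here $0\le g_0-g\le g_0\min(1,\int_w^0\xi\,de)$. The same argument gives
\[
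\chi(w):=\int\frac{(g-g_0)^2}{g_0}\,dv\le2Lb^2\Lambda^2\int_w^0\pi(e)\,de+n^{-3}.
\]
Under $P$, the probability of $D_i=0$ is at least $1-F_\varepsilon(0)$. Under $Q$ it is larger by $\int(g_0-g)\,dv\le\sqrt{\chi(w)}$. Thus $\mathsf h^2(w)\le C\chi(w)$.

Finally, $\mathsf h^2(w)\le2$ for $|w|>L$. Fubini's theorem and Lemma \ref{L3} now yield
\[
\mathsf h^2(P,Q)\le Cb^2\Lambda^5\Big\{\int_0^L\pi\,(1-F_W)+\int_{-L}^0\pi\,F_W\Big\}+Cn^{-3}\le Cb^2\Lambda^6M_+(t)+Cn^{-3}.
\]
Hence $n\,\mathsf h^2(P,Q)\le C\Lambda^{-2}+Cn^{-2}\to0$.

Finite normal mixtures are dense in $L^1$ among densities. Replace the law of $(\tilde U,\tilde\varepsilon)$ by such a mixture within total variation $n^{-2}$, and absorb the mean of its first coordinate into the intercept. This changes the sample law by at most $1/n$. The result is the required $Q_n^+\in\mathcal P$, with $b_n^+=r_n^+/(2\Lambda^4)$. Both parts of the theorem hold with $\ell_n=\Lambda^{22}$. \qed

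\subsection{Proof of Theorem \ref{T4}}

We have $|\hat\mu(\hat\gamma)-\hat\mu(\gamma_0)|\le|\hat\gamma-\gamma_0|\max_i|\hat W_i|\sum_i|\omega_{ni}|$. W.p.a.1, the first factor is at most $\ell_nr_n$ by Theorem \ref{T3}, and the second is at most $L+1$ by Lemma \ref{L3}. This proves the first claim. By the Corollary, $\sqrt{nh_n}\,r_n\le n^{-\epsilon/2+o(1)}$, which proves the second. \qed

\subsection{Several lemmas}

\begin{lemma}\label{L1}
Under Assumption 1, there is an event $\mathcal E_n$ of probability at least $1-n^{-3}$ on which
\[
\big|\sqrt{\nu_I(R)}-\sqrt{\nu(R)}\big|\le\kappa_nN_I^{-1/2}
\]
for all compact intervals $I$ with $N_I\ge1$ and all rectangles $R$, that is, products of two intervals.
\end{lemma}

\begin{proof}
I use the Vapnik--Chervonenkis relative deviation inequalities (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). If $\hat\nu$ is the empirical law of $N$ i.i.d.\ draws from $\nu$, and a class of sets has shatter coefficient $\mathbb S$, then each of
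\[
\sup_R\frac{\nu(R)-\hat\nu(R)}{\sqrt{\nu(R)}},\qquad\sup_R\frac{\hat\nu(R)-\nu(R)}{\sqrt{\hat\nu(R)}}
\]
exceeds $x$ with probability at most $4\mathbb S(2N)e^{-Nx^2/4}$. For rectangles, $\mathbb S(2N)\le(2n+1)^4$ when $N\le n$. Also $\sqrt y-\sqrt z\le(y-z)/\sqrt y$ for $y>z$.

Condition on the regressors, under which the $(U_i,\varepsilon_i)$ remain i.i.d. Whatever the value of $\hat\beta$, the set $\{i:\hat W_i\in I\}$ is cut out by two half-spaces of $\mathbb R^d$. By Sauer's lemma there are at most $(n+1)^{2d+2}$ such sets. A union bound over them gives a failure probability of at most
\[
8(2n+1)^{2d+6}e^{-\kappa_n^2/4}=8(2n+1)^{-3}\le n^{-3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L2}
Suppose $\mathcal F_n$ holds. Let $I=[w_1,w_2]$ and $J=[w_3,w_4]$ satisfy $w_2+2\eta\le w_3$ and $N_I,N_J\ge1$.

(a) For each $A$ there is a rectangle $R$ with $\hat p_I(\gamma_0,A)\le\nu_I(R)$ and $\hat p_J(\gamma_0,A_{\gamma_0})\ge\nu_J(R)$.

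(b) Let $c=\gamma_0+b$ with $b>0$, and let $B=[u_1,u_2]$ with $u_2\le\infty$. Put
\[
\zeta=(4+4|\gamma_0|+2b)\eta,\qquad B'=[u_1+b(w_3-w_2)-\zeta,\ u_2+b(w_4-w_1)+\zeta].
\]
There is $A$ such that
\[
\hat p_I(c,A)\ge\nu_I\big(B\times(-\infty,w_1-\eta)\big),\qquad \hat p_J(c,A_c)\le\nu_J\big(B'\times(-\infty,w_4+\eta)\big).
\]
Consequently, on $\mathcal E_n$, the value $c$ is rejected if
\begin{equation}
\sqrt{H(B,w_1-\eta)}-\sqrt{H(B',w_4+\eta)}>2\kappa_n\big(N_I^{-1/2}+N_J^{-1/2}\big). \label{power}
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta_0=(1+|\gamma_0|)\eta$. On $\mathcal F_n$ we have $|\hat W_i-W_i|\le\eta$, and for selected observations
\[
\big|\hat V_i(\gamma_0+b)-(\mu_0+U_i-b\hat W_i)\big|\le\eta_0\quad\text{for every }b.
\]

For (a), let $R=\{u:\operatorname{dist}(\mu_0+u,A)\le\eta_0\}\times(-\infty,w_2+\eta)$. Every observation counted by $\hat p_I(\gamma_0,A)$ has $(U_i,\varepsilon_i)\in R$. If $\hat W_i\in J$ and $(U_i,\varepsilon_i)\in R$, then $W_i\ge w_2+\eta>\varepsilon_i$ and $\hat V_i(\gamma_0)\in A_{\gamma_0}$.

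For (b), let $A=\mu_0+[u_1-bw_2-\eta_0,\ u_2-bw_1+\eta_0]$. If $\hat W_i\in I$, $U_i\in B$, and $\varepsilon_i<w_1-\eta$, then $D_i=1$ and $\hat V_i(c)\in A$. If $\hat W_i\in J$, $D_i=1$, and $\hat V_i(c)\in A_c$, then $\varepsilon_i<w_4+\eta$ and $U_i\in B'$, because $2\eta_0+2(1+|c|)\eta\le\zeta$. The last claim follows from Lemma \ref{L1}.
\end{proof}

\begin{lemma}\label{L3}
Under Assumptions 2 and 4, the functions $\lambda$ and $s$ and the first partial derivatives of $s$ and $\log\lambda$ are at most $\langle u,w\rangle^C$ in absolute value. Moreover, there are positive powers $L$ and $\Lambda$ of $\log n$ such that, for large $n$, $\Lambda\ge\max(L,\kappa_n,\sqrt n\,\delta_n)$ and the following hold.

(a) On $[-3L,3L]^2$, the functions just listed and $f_W'/f_W$ are at most $\Lambda$ in absolute value, and $\lambda+|s|+|\partial_us|\ge1/\Lambda$.

(b) $1-F_W\le\Lambda f_W$ on $[0,L]$, and $F_W\le\Lambda f_W$ on $[-L,0]$.

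(c) $\Pr\{\max(|U_i|,|W_i|,\|X_i\|)>L\}\le n^{-3}$ and $\sup_w\int_{|u|>L}(f+|\partial_uf|)\,du\le n^{-3}$.
\end{lemma}

\begin{proof}
Let $x=(2\langle u,w\rangle)^{-K}$. On $[w-x,w]$ we have $|\partial_e\log p(u,e)|\le1/x$, so $f(u,w)\ge xp(u,w)/3$. This bounds $\lambda=p/f$. Integrating the gradient of $\log p$ from the origin then gives $f(u,w)\ge\exp(-\langle u,w\rangle^C)$.

Let $E_{u,w}$ denote expectation over $e$ with density $p(u,e)/f(u,w)$ on $e<w$. Assumption 4.(i) permits differentiation under the integral, so
\[
s=-E_{u,w}[\partial_u\log p],\qquad\partial_us=-E_{u,w}[\partial_u^2\log p]-\operatorname{Var}_{u,w}(\partial_u\log p).
\]
For every $T>0$,
\[
E_{u,w}\langle u,e\rangle^{2K}\le T^{2K}+C\exp(-T^{1/K}/2)/f(u,w).
\]
Taking $T$ to be a large power of $\langle u,w\rangle$ bounds $s$ and $\partial_us$. The other derivatives are
\[
\partial_u\log\lambda=\partial_u\log p+s,\qquad\partial_w\log\lambda=\partial_e\log p-\lambda,\qquad\partial_ws=-\lambda\,\partial_u\log\lambda .
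\]
Part (c) follows from the tail bounds in Assumption 4 when $L$ is a large enough power of $\log n$. Parts (a) and (b) then follow from the polynomial bounds when $\Lambda$ is a large enough power of $L$. For (b), note that $1-F_W\le\min(F_W,1-F_W)/F_W(0)$ on $[0,\infty)$, and similarly on $(-\infty,0]$.
\end{proof}

\begin{lemma}\label{L4}
Under Assumption 4, there is $c>0$ such that $n^{-1/2}\le r_n^\pm\le\exp\{-(\log n)^c\}$ for large $n$.
\end{lemma}

\begin{proof}
The lower bound follows from $M_\pm\le1$. Fix $u_0>0$ with $f_U(u_0)\le f(0,0)/2$. For $w\ge0$,
\[
\int_0^{u_0}fs\,du=f(0,w)-f(u_0,w)\ge f(0,0)/2 .
\]
The polynomial bound on $s$ then gives $\int_0^{u_0}f1\{s>0\}\,du\ge\langle w\rangle^{-C}$. For $u\in[0,u_0]$ and $w\ge0$, we have $\lambda\le p(u,w)/f(u,0)\le C\exp(-w^{1/K})$. For small $t$, this is at most $t$ once $w\ge w_t=\{2\log(1/t)\}^K$. Assumption 4.(iii) gives $f_W(w)\ge\exp(-\langle w\rangle^C)$.

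Integrating over $[w_t,w_t+1]$ yields $M_+(t)\ge\exp[-\{\log(1/t)\}^{C_1}]$ for some $C_1\ge1$. At $t=\exp\{-(\log n)^{1/(2C_1)}\}$, we obtain $nt^2M_+(t)\ge n\exp(-3\sqrt{\log n})\ge1$. The case of $M_-$ is symmetric.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies} 65, 497--517.
\item Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116. arXiv:1112.1023.
\item Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.
\item Cai, T. T., M. G. Low, and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41, 722--750.
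\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.
\item Chen, S. and Y. Zhou (2010). Semiparametric and nonparametric estimation of sample selection models under symmetry. \emph{Journal of Econometrics} 157, 143--150.
\item Chetverikov, D. (2019). Testing regression monotonicity in econometric models. \emph{Econometric Theory} 35, 729--776.
\item D'Haultf\oe uille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory} 29, 213--224.
\item D'Haultf\oe uille, X., A. Maurel, and Y. Zhang (2018). Extremal quantile regressions for selection models and the black--white wage gap. \emph{Journal of Econometrics} 203, 129--142.
\item D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.
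\item Goh, C. (2018). Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423.
\item Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\item Heckman, J. J. (1990). Varieties of selection bias. \emph{American Economic Review} 80, 313--318.
\item Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\item Honor\'e, B. E. and L. Hu (2020). Selection without exclusion. \emph{Econometrica} 88, 1007--1029.
\item Khan, S. and D. Nekipelov (2024). On uniform inference in nonlinear models with endogeneity. \emph{Journal of Econometrics} 240.
\item Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\item Kim, D. and Y. J. Lee (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.
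\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.
\item Klein, R. W. and R. H. Spady (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica} 61, 387--421.
\item Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.
\item Ma, T., K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
\item Newey, W. K. (2009). Two-step series estimation of sample selection models. \emph{Econometrics Journal} 12, S217--S229.
\item Pan, Z. (2023). On semiparametric estimation of the intercept of the sample selection model: a kernel approach. arXiv:2302.05089.
\item Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.
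\item Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.
\end{list}

\end{document}
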